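\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ltwo}[1]{\lVert #1\rVert_{L^2}}

\title{The Cost of Approaching UCB via Absolute Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Absolute Thompson Sampling (EATS) explores a linear bandit using the largest of $N$ absolute Gaussian perturbations, and it turns into the Upper Confidence Bound (UCB) algorithm as $N\to\infty$. We ask whether anything besides computation is lost along the way. The answer is tolerance to delay, and we determine the loss for every $N$. Suppose that rewards arrive up to $\tau$ rounds late, and let $\ell\asymp\ln(2N)$. With the bonus calibrated to the confidence radius, the worst-case regret of EATS in dimension $d$ over $K\ge d^2$ rounds is
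\[
\min\Big\{K,\ d\sqrt{K(1+d/\ell)}+\tau\min\{d,\ (d\ell)^{1/3}+\ell\}\Big\},
\]
up to logarithms of $d$ and $K$. One term falls with $N$ while the other rises, and an intermediate ensemble can beat both $N=1$ and UCB by a factor of $d^{1/3}$. With polynomially many arms, the coefficient of $\tau$ becomes $\min\{d,\ell\}$. Finally, enlarging the ensemble once during the run gives regret $\widetilde O(d\sqrt K+d^{1/3}\tau)$ for $K\ge d^6$. No fixed calibrated ensemble has this guarantee, and no schedule of ensemble sizes improves it.
\end{abstract}

\section{Introduction}

We consider stochastic linear bandits and the exploration rules of \citet{kitamura}. Their Absolute Thompson Sampling (ATS) adds the absolute value of a Gaussian perturbation to each estimated reward. Their ensemble version, EATS, adds a normalized maximum of $N$ such terms. As $N$ grows, this bonus concentrates around the UCB bonus, whose regret guarantee is better by a factor of $\sqrt d$.

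This suggests taking $N$ as large as computation allows. However, concentration also removes variety. If the statistics are not refreshed for a while, UCB repeats one arm, whereas ATS spreads its pulls. We therefore ask: \emph{how quickly does EATS lose the benefit of randomization as it approaches UCB, and can a finite ensemble be better than both ends?}

We answer this question for feedback that is delayed by at most $\tau$ rounds, which includes batched and parallel play. In Section~\ref{sec:upper}, we bound the additional regret by $\widetilde O(\tau\Pi_N)$, where the \textbf{price of delay} is
\begin{equation}\label{eq:price}
\Pi_N=\min\{d,\ (d\ell)^{1/3}+\ell\},\qquad \ell=\ln(64N).
\end{equation}
The price changes regime at $\ell\asymp\sqrt d$ and reaches that of UCB at $\ell\asymp d$. The difficulty is to treat all $N$ at once. For large $N$, the random fluctuation of the bonus is much smaller than the confidence width. We must show that this small fluctuation produces progress, and that the movement of the estimator does not undo it.

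In Section~\ref{sec:choose}, we prove matching lower bounds. They show that the best fixed ensemble size can lie strictly between ATS and UCB. We then show that \textbf{starting with ATS and finishing with UCB} obtains the better term of each. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Regret without delay & Price of delay & Regret at $\tau\asymp\sqrt{dK}$\\
\midrule
ATS & $d^{3/2}\sqrt K$ & $d^{1/3}$ & $d^{3/2}\sqrt K$\\
EATS, $\ell\le\sqrt d$ & $d^{3/2}\sqrt{K/\ell}$ & $(d\ell)^{1/3}$ & $d^{5/4}\sqrt K$ at $\ell=\sqrt d$\\
EATS, $\sqrt d\le\ell\le d$ & $d^{3/2}\sqrt{K/\ell}$ & $\ell$ & $d^{7/6}\sqrt K$ at $\ell=d^{2/3}$\\
UCB & $d\sqrt K$ & $d$ & $d^{3/2}\sqrt K$\\
ATS, then UCB & $d\sqrt K$ & $d^{1/3}$ & $d\sqrt K$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected regret for $K\ge d^6$, tight up to logarithms of $d$ and $K$.}
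\label{tab}
\end{table}

\section{Related Work}

\citet{kitamura} prove $\widetilde O(d^{3/2}\sqrt K)$ regret for ATS and show that the EATS objective converges to that of UCB. They assume immediate feedback and give no regret bound for finite ensembles. A maximum of absolute perturbations was used earlier as a bonus by \citet{ash}.

\citet{chapelle} observed empirically that Thompson sampling withstands delays better than UCB, and \citet{wu} analyzed it under general delays for independent arms. For linear rewards, the closest work is \citet{chan}, who study parallel UCB and Thompson sampling. Their general bounds have an additive term $\widetilde O(d\tau)$ for batches of size $\tau$, which improves under geometric assumptions on the arm sets. \citet{howson} obtain an additive term $\widetilde O(d^{3/2}\E\tau)$ for optimism with random delays. These analyses allow adversarial arm sets. For an arbitrary fixed or i.i.d.\ arm set, our price is polynomially smaller than $d$ whenever $\ln N\le d^{1-\epsilon}$.

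Algorithms designed around the delay can have a dimension-free price \citep{vakili,schlisselberg}. Our lower bounds concern the EATS family, which simply acts on the data received so far. They are not minimax lower bounds over all algorithms.

Several of our tools have precedents. Our potential is a higher-moment risk measure of \citet{krokhmal}, applied to the sampled optimal value. \citet{gopalan} absorbs estimation noise into a Gaussian potential by convex comparison, for an algorithm that freezes its mean in stages. Our Lemma~\ref{lem:arrival} uses a comparison of this kind. The layered instance in Theorem~\ref{thm:lower} follows the pattern of the cube-root lower bounds for parallel search and optimization \citep{karp,nemirovski}.

\section{Preliminary}

We write $\|x\|_A=\sqrt{x^\top Ax}$ for vectors and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$ for random variables. The letters $C$ and $c$ denote positive universal constants that may change between lines. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln(dK)$, \emph{but no dependence on $N$}. Appendix~\ref{app:useful} lists the Gaussian facts that we use.

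\subsection{Linear Bandits with Delayed Feedback}

The arm set $\cA\ne\{0\}$ is a compact subset of the unit ball of $\R^d$, and $\|\theta^\star\|_2\le1$. Pulling $\phi_k\in\cA$ yields $r_k=\phi_k^\top\theta^\star+\varepsilon_k$. The noises are independent, centered, $1$-sub-Gaussian, and independent of the learner's randomization. For a horizon $K\ge2$, define
\[
J(\theta)=\max_{\phi\in\cA}\phi^\top\theta,\qquad
\Delta(\phi)=J(\theta^\star)-\phi^\top\theta^\star\le2,\qquad
\Reg(K)=\sum_{k=1}^K\Delta(\phi_k).
\]
Let $\Lambda_t=I+\sum_{i<t}\phi_i\phi_i^\top$, $\hat\theta_t=\Lambda_t^{-1}\sum_{i<t}\phi_ir_i$, and $e_t=\hat\theta_t-\theta^\star$.

In round $k$, the learner acts on $(\hat\theta_{s(k)},\Lambda_{s(k)})$. Here $s(\cdot)$ is deterministic and nondecreasing, and
\[
\max\{1,k-\tau\}\le s(k)\le k
\]
for an integer $0\le\tau\le K$. The \emph{constant delay} is the case where the first inequality is an equality. We write $\E_k$ for expectation given all randomness of the rounds before $k$, including the rewards that have not yet arrived.

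\begin{lemma}[\citealp{abbasi}]\label{lem:conf}
Put $D=d\ln(1+K)$ and $\beta=1+\sqrt{D+6\ln K}$. Let $\cE_t$ be the event that $\|e_j\|_{\Lambda_j}\le\beta$ for all $j\le t$. Then $\P(\cE_K)\ge1-K^{-3}$. Moreover, $\ln\det\Lambda_{K+1}\le\min\{D,K\}$ and $\sum_{k\le K}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2D$.
\end{lemma}

\subsection{Basic Algorithms}

\paragraph{ATS and EATS.}
Given a size $N\ge1$ and a radius $\gamma>0$, set
\[
\ell=\ln(64N),\qquad \sigma=\gamma/\sqrt\ell,\qquad \Sigma_t=\sigma^2\Lambda_t^{-1}.
\]
EATS draws independent vectors $\xi_k^1,\dots,\xi_k^N\sim\cN(0,I)$ and pulls
\begin{equation}\label{eq:eats}
\text{(EATS)}\qquad
\phi_k\in\arg\max_{\phi\in\cA}\ \phi^\top\hat\theta_{s(k)}+\max_{i\le N}\big|\phi^\top\Sigma_{s(k)}^{1/2}\xi_k^i\big|,
\end{equation}
with a fixed measurable rule for ties. ATS is the case $N=1$. We call the algorithm \emph{calibrated} if $2\beta\le\gamma\le6\beta$, so that $\gamma\asymp\sqrt D$. This covers the ATS rule of \citet{kitamura} with confidence radius $\beta$, and their EATS rule with confidence radius $3\beta$.

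\paragraph{UCB.}
The case $N=\infty$ means that the last term of \eqref{eq:eats} is replaced by $\gamma\|\phi\|_{\Lambda_{s(k)}^{-1}}$.

\paragraph{Stale directions.}
Let $m_k$ be the number of eigenvalues of $\Lambda_{s(k)}^{-1/2}\Lambda_k\Lambda_{s(k)}^{-1/2}$ that exceed $2$. It counts the directions in which the pending pulls more than double the information. Each pull is pending for at most $\tau$ rounds, so
\begin{equation}\label{eq:stale}
\sum_{k\le K}m_k\le\frac1{\ln2}\sum_{k\le K}\big(\ln\det\Lambda_k-\ln\det\Lambda_{s(k)}\big)\le2\tau D.
\end{equation}
The usual analysis charges constant regret to every round with $m_k\ge1$. For UCB, this gives $\widetilde O(d\sqrt K+d\tau)$.

\section{EATS under Delayed Feedback}\label{sec:upper}

Our improvement comes from rounds with few stale directions. In $m$ dimensions, the largest norm among $N$ Gaussian vectors has relative fluctuation of order $1/(\sqrt{m\ell}+\ell)$. If EATS keeps choosing arms from those dimensions, then all other arms must trail by at least that fraction. Its objective must therefore drop when the feedback arrives. We measure this drop with the potential
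\begin{equation}\label{eq:potential}
\Phi_n(\theta,\Sigma)=\inf_{q\in\R}\Big\{q+\sqrt n\,\Ltwo{(J(\theta+\Sigma^{1/2}\xi)-q)_+}\Big\},\qquad \xi\sim\cN(0,I).
\end{equation}
We abbreviate $\Phi=\Phi_{64N}$.

\subsection{Properties of the Potential}

\begin{lemma}\label{lem:basic}
Let $n\ge64$, $\Sigma\succ0$, and $\nu=\max_{\phi\in\cA}\|\phi\|_\Sigma$. Then:
\begin{enumerate}
\item[(a)] $\Phi_n(\theta,\Sigma)$ is nondecreasing in $\Sigma$ for the semidefinite order.
\item[(b)] $\Phi_n(\theta,\Sigma)\ge\phi^\top\theta+\sqrt{\ln n}\,\|\phi\|_\Sigma$ for all $\phi\in\cA$.
\item[(c)] $\Phi_{n\exp(a)}(\theta,\Sigma)\le\Phi_n(\theta,\Sigma)+Ca\nu/\sqrt{\ln n}$ for all $a\ge0$.
\item[(d)] $\Phi_n(0,\sigma^2I)\le C\sigma\sqrt{d+\ln n}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:basic} contains the proof.

\begin{remark}[Optimism]
By part (b), on $\cE_t$ we have
\begin{equation}\label{eq:optimism}
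\Phi(\hat\theta_t,\Sigma_t)\ge\phi^\top\theta^\star+(\gamma-\beta)\|\phi\|_{\Lambda_t^{-1}}\qquad\text{for all }\phi\in\cA.
\end{equation}
Define $Y_t=\Phi(\hat\theta_t,\Sigma_t)+2$. For a calibrated algorithm, it follows that on $\cE_t$,
\begin{equation}\label{eq:Y}
Y_t\ge1+\tfrac12\sqrt\ell\,\max_{\phi\in\cA}\|\phi\|_{\Sigma_t}.
\end{equation}
\end{remark}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
For every $N\ge1$, calibrated EATS satisfies
\[
\E\,\Reg(K)\le CD\sqrt{K(1+d/\ell)}+C\tau\min\Big\{D,\ \big((D\ell)^{1/3}+\ell\big)\ln(2D)\Big\}.
\]
\end{theorem}

\begin{proof}
We charge each round to the drop in potential that its pending pulls will cause (\textbf{Step 1}). We then bound the total drop, although the estimator moves (\textbf{Step 2}). Finally, we balance this bound against \eqref{eq:stale} (\textbf{Step 3}).

\paragraph{Step 1. Charging regret to the potential.}
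For $s\le t$, define the drop
\[
\delta_{s,t}=\Phi(\hat\theta_s,\Sigma_s)-\Phi\big(\hat\theta_s,\tfrac12(\Sigma_s+\Sigma_t)\big)\ge0.
\]
It uses only half of the reduction in covariance. The other half is reserved for Step 2. Also define
\[
U_k=\Phi(\hat\theta_{s(k)},\Sigma_{s(k)})-\E_k[\phi_k^\top\theta^\star],\qquad
\rho_k^2=\E_k\|\phi_k\|^2_{\Sigma_k},\qquad
\kappa_k=(\sqrt{m_k\ell}+\ell)\,\one\{m_k\ge1\}.
\]
Note that $\rho_k$ uses the full Gram matrix, including the pending pulls.

\begin{lemma}\label{lem:round}
On $\cE_{s(k)}$, we have $U_k\le C\kappa_k\,\delta_{s(k),k}+C\sqrt{d+\ell}\,\rho_k$.
\end{lemma}

The proof is in Appendix~\ref{app:round}. On $\cE_{s(k)}$, \eqref{eq:optimism} gives $\E_k\Delta(\phi_k)\le\min\{2,U_k\}$. On the same event, $1\le Y_{s(k)}\le U_k+3$, and hence
\[
\min\{2,U_k\}\le\frac{5U_k}{U_k+3}\le\frac{5U_k}{Y_{s(k)}}.
\]
Let $w_k=\one_{\cE_{s(k)}}\delta_{s(k),k}/Y_{s(k)}$ be the relative drop. Lemma~\ref{lem:round} yields
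\begin{equation}\label{eq:step1}
\one_{\cE_{s(k)}}\min\{2,U_k\}\le C\min\{1,\kappa_kw_k\}+C\sqrt{d+\ell}\,\rho_k.
\end{equation}

\paragraph{Step 2. Bounding the total drop.}
Let $C_0$ be the universal constant of Lemma~\ref{lem:convex}. The next lemma is proved in Appendix~\ref{app:arrival}.

\begin{lemma}\label{lem:arrival}
If $\sigma\ge2C_0$, there are numbers $p_1\ge\dots\ge p_K$ such that $p_1-p_K\le C\ln(2D)$ and $\E w_k\le p_{s(k)}-p_k$ for all $k$.
\end{lemma}

In the sum over $k$, each increment $p_j-p_{j+1}$ appears at most $\tau$ times. Thus, if $\sigma\ge2C_0$,
\begin{equation}\label{eq:step2}
\sum_{k\le K}\E w_k\le C\tau\ln(2D).
\end{equation}

\paragraph{Step 3. Summing over rounds.}
Put $S=\sum_{k\le K}\E\min\{1,\kappa_kw_k\}$. Since $\kappa_k=0$ when $m_k=0$, \eqref{eq:stale} gives $S\le2\tau D$. If $\sigma\ge2C_0$, we also have
\[
S\overset{(a)}{\le}\sum_{k\le K}\E\big[(m_k\ell)^{1/3}w_k^{2/3}+\ell w_k\big]
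\overset{(b)}{\le}C\tau\big((D\ell)^{1/3}+\ell\big)\ln(2D),
\]
where (a) uses $\min\{1,x+y\}\le x^{2/3}+y$, and (b) uses H\"older's inequality with \eqref{eq:stale} and \eqref{eq:step2}. If $\sigma<2C_0$, then $\ell\ge cD$, and the same final bound follows from $S\le2\tau D$.

For $K'\le K$, Cauchy--Schwarz and Lemma~\ref{lem:conf} give $\sum_{k\le K'}\E\rho_k\le\sigma\sqrt{2K'D}$. Summing \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:final}
\sum_{k\le K'}\E\big[\one_{\cE_{s(k)}}\min\{2,U_k\}\big]\le CD\sqrt{K'(1+d/\ell)}+CS.
\end{equation}
Take $K'=K$. The failure of $\cE_K$ adds at most $2K^{-2}$ to the expected regret.
\end{proof}

\begin{remark}[Random arm sets]
Theorem~\ref{thm:upper} also holds for i.i.d.\ arm sets $\cA_k$ that are independent of the noises and perturbations. Indeed, the proof of Lemma~\ref{lem:arrival} applies to the potential of any fixed set $\cA$, whether or not the pulled arms belong to it, once all arm sets are included in the conditioning. Since $\cA_k$ is independent of the past, we can average \eqref{eq:step2} over $\cA$. The other steps are unchanged.
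\end{remark}

For finite arm sets, there is a second bound in which the dimension enters only through logarithms. Appendix~\ref{app:finite} gives the proof.

\begin{proposition}\label{prop:finite}
If $|\cA|=M$, the second term in Theorem~\ref{thm:upper} can be replaced by $\widetilde O(\tau\min\{d,\ell+\ln M\})$.
\end{proposition}

\section{Choosing the Ensemble Size}\label{sec:choose}

\subsection{Lower Bounds}

A \emph{schedule} chooses a radius $\gamma_k>0$ and a size $N_k\in\{1,2,\dots,\infty\}$ before each round, possibly using the past, and then applies \eqref{eq:eats}. The next theorem shows that no tuning of the radius reduces the price \eqref{eq:price}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $N\ge1$, and let the delay be constant with $\tau\ge1$. There is an instance on which every schedule with $N_k\ge N$ for all $k$ satisfies
\[
\E\,\Reg(K)\ge c\min\Big\{K,\ \frac{\tau\,\Pi_N}{\ln(2d\tau)}\Big\}.
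\]
With $\min\{d,\ell\}$ in place of $\Pi_N$, this holds for an instance with at most $d+1$ arms.
\end{theorem}

\begin{proof}
We build layers of useless arms that the algorithm visits in order, waiting for feedback at each one. Let $L=\lfloor c_1\Pi_N/\ln(2d\tau)\rfloor$ for a small universal constant $c_1\le1/2$, and fix a unit vector $\theta^\star$.

If $L=0$, take $\cA=\{v,\theta^\star/2\}$ for a unit vector $v\perp\theta^\star$. By symmetry, each of the first $\tau$ rounds pulls $v$ with probability at least $1/2$, which proves the claim. Assume now that $L\ge1$.

\paragraph{Step 1. The instance.}
Let $E_1,\dots,E_L$ be mutually orthogonal subspaces of $(\theta^\star)^\perp$, each of dimension $m=\lfloor(d-1)/L\rfloor\ge d/(4L)$. Put $\epsilon=1/(4L)$ and $a_j=(1-2\epsilon)^{j-1}$. For $j\le L$, layer $j$ is the sphere of radius $a_j$ in $E_j$. Layer $L+1$ is the single arm $a_{L+1}\theta^\star$, and $E_{L+1}=\R\theta^\star$. The arm set is the union of the layers. Every arm in the first $L$ layers has gap $a_{L+1}\ge1/2$.

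\paragraph{Step 2. Concentration of the bonuses.}
We claim that $\sqrt{m\ell}+\ell\ge\Pi_N/4$. This is immediate if $\ell\ge(d\ell)^{1/3}$. Otherwise $L\le(d\ell)^{1/3}$, so $\sqrt{m\ell}\ge(d\ell)^{1/3}/2\ge\Pi_N/4$.

For a round with $N_k<\infty$, let $X_{k,j}$ be the largest norm of the projections of $\xi_k^1,\dots,\xi_k^{N_k}$ onto $E_j$. Let $\mu_k$ be the conditional median of $X_{k,1}$. Consider the event that, in all such rounds $k\le\min\{K,L\tau\}$,
\[
|X_{k,j}/\mu_k-1|\le\epsilon\ \text{ for all } j\le L,\qquad X_{k,L+1}\le(1+\epsilon)\mu_k.
\]
The variable $X_{k,L+1}$ is stochastically dominated by $X_{k,1}$. By Lemma~\ref{lem:chi} and $N_k\ge N$, the event fails with probability at most $2L(L+1)\tau\exp(-c\Pi_N/L)$. This is at most $1/2$ when $c_1$ is small enough.

\paragraph{Step 3. One layer per delay.}
On this event, we show by induction on $j\le L$ that the rounds $k\le j\tau$ use only layers $1,\dots,j$. The data available in such a round come from the first $(j-1)\tau$ rounds, and hence from layers below $j$. On each $E_{j'}$ with $j'\ge j$, the estimator therefore vanishes and the Gram matrix acts as the identity.

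Consequently, the best objective value in layer $j'\ge j$ is a common positive multiple of $a_{j'}X_{k,j'}$, or of $a_{j'}$ if $N_k=\infty$. Since $(1-2\epsilon)(1+\epsilon)<1-\epsilon$, layer $j$ beats every later layer. This completes the induction and gives $\E\,\Reg(K)\ge\min\{K,L\tau\}/4$.

For the last statement, use $m=1$ and $L=\lfloor c_1\min\{d,\ell\}/\ln(2d\tau)\rfloor$. Each sphere then has two arms, and Step 2 needs only $\sqrt{m\ell}+\ell\ge\ell$.
\end{proof}

Together with Proposition~\ref{prop:finite}, this shows that the price is $\widetilde\Theta(\min\{d,\ell\})$ for polynomially many arms. The first term of Theorem~\ref{thm:upper} is also necessary.

\begin{proposition}\label{prop:first}
Let $K\ge d\ge3$. For every $N$ and every delay, calibrated EATS has expected regret at least $c\min\{K,d^{3/2}\sqrt{K/\ell}\}$ on some instance.
\end{proposition}

\begin{proof}
Take zero noise, a unit vector $\theta^\star$, and
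\[
\cA=\{0\}\cup\{v-a\theta^\star:\ v\perp\theta^\star,\ \|v\|_2=1/2\},\qquad
a=\min\Big\{\frac12,\frac{\sigma d}{13\sqrt K}\Big\}.
\]
Fix a round, and write $(\hat\theta,\Lambda)$ for the available statistics. Then $\hat\theta=(I-\Lambda^{-1})\theta^\star$ has norm at most $1$. Let $P$ project onto $\{\theta^\star,\hat\theta\}^\perp$, and put $u=\sigma\Lambda^{-1/2}\xi_k^1$. One of the two choices $v=\pm Pu/(2\|Pu\|_2)$ has objective at least $\|Pu\|_2/2-a$. The optimal arm $0$ has objective $0$. By Cauchy--Schwarz,
\[
\E_k\|Pu\|_2^2=\sigma^2\tr(P\Lambda^{-1})\ge\frac{\sigma^2(\tr P)^2}{\tr(P\Lambda)}\ge\frac{\sigma^2(d-2)^2}{d+K}\ge\frac{\sigma^2d^2}{18K}.
\]
Since $\E_k\|Pu\|_2^4\le3(\E_k\|Pu\|_2^2)^2$, the Paley--Zygmund inequality gives $\|Pu\|_2\ge\sigma d/(6\sqrt K)>2a$ with probability at least $1/12$. The expected regret is thus at least $Ka/12$. Finally, $\sigma\ge\sqrt{d/\ell}$.
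\end{proof}

For $K\ge d^2$, every algorithm has worst-case regret $\Omega(d\sqrt K)$, even without delay \citep[Theorem~24.2]{lattimore}. Combining the three lower bounds with Theorem~\ref{thm:upper} gives our main result.

\begin{corollary}\label{cor:main}
Let $d\ge3$ and $K\ge d^2$. For every $N$ and $\tau$, the worst-case expected regret of calibrated EATS is
\[
\widetilde\Theta\Big(\min\big\{K,\ d\sqrt{K(1+d/\ell)}+\tau\,\Pi_N\big\}\Big).
\]
\end{corollary}

\begin{remark}[A finite ensemble can beat both ends]\label{rem:middle}
Take $K\ge d^3$ and $\tau=\lceil\sqrt{dK}\rceil$. ATS has worst-case regret $\widetilde\Omega(d^{3/2}\sqrt K)$ by Proposition~\ref{prop:first}. So does UCB with any radius, by Theorem~\ref{thm:lower}. The rate in Corollary~\ref{cor:main} is minimized at $\ell\asymp d^{2/3}$, where it equals $d^{7/6}\sqrt K$.
\end{remark}

\subsection{Growing the Ensemble}

A small ensemble is needed only at the start. Once ATS has ruled out the arms with large gaps, the repeated pulls of UCB become cheap.

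\begin{theorem}\label{thm:switch}
Let $\tau\ge1$ and $K_0=\min\{K,\lceil\tau D\rceil\}$. Run ATS with $\gamma=5\beta$ for $K_0$ rounds, and then run UCB with $\gamma=\beta$, keeping all data. Then
\[
\E\,\Reg(K)\le C\big(D\sqrt K+\tau D^{1/3}\ln(2D)+D^2\sqrt\tau\big).
\]
If $K\ge d^6$, this is $\widetilde O(d\sqrt K+d^{1/3}\tau)$.
\end{theorem}

\begin{proof}
Let $T=\sum_{k\le K_0}\one_{\cE_{s(k)}}\min\{2,U_k\}$. By \eqref{eq:final} with $N=1$ and $K'=K_0$,
\[
\E T\le CD^2\sqrt\tau+C\tau D^{1/3}\ln(2D).
\]
This bounds the expected regret of the first phase, apart from the negligible failure of $\cE_K$.

Suppose now that $K_0<K$ and that $\cE_K$ holds. The sequence
\[
\eta_k=\max_{\phi\in\cA}\big\{4\beta\|\phi\|_{\Lambda_{s(k)}^{-1}}-\Delta(\phi)\big\}
\]
is nonincreasing, and \eqref{eq:optimism} gives $\eta_k\le U_k$ for $k\le K_0$. For $k>K_0$, the optimism of UCB gives
\[
\Delta(\phi_k)\le2\beta\|\phi_k\|_{\Lambda_{s(k)}^{-1}}\le\tfrac12\big(\eta_k+\Delta(\phi_k)\big).
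\]
Hence $\Delta(\phi_k)\le\min\{2,\eta_k\}\le T/K_0$. By \eqref{eq:stale}, at most $2K_0$ rounds of the second phase have $m_k\ge1$, so they cost at most $2T$ in total. The remaining rounds satisfy $\Lambda_k\preceq2\Lambda_{s(k)}$. By Lemma~\ref{lem:conf}, they cost at most $2\sqrt2\,\beta\sum_k\|\phi_k\|_{\Lambda_k^{-1}}\le CD\sqrt K$.

For the last claim, $d^2\sqrt\tau\le d\sqrt K$ if $\tau\le d^4$, and $d^2\sqrt\tau\le\tau$ otherwise.
\end{proof}

\begin{remark}[Optimality among schedules]
By Theorem~\ref{thm:lower} with $N=1$ and the $\Omega(d\sqrt K)$ bound, every schedule has worst-case regret $\widetilde\Omega(\min\{K,d\sqrt K+d^{1/3}\tau\})$. A single change of size is therefore optimal for $K\ge d^6$. By Remark~\ref{rem:middle}, no fixed calibrated ensemble attains this rate for all $\tau$, even if its size is tuned to $\tau$.
\end{remark}

\section{Conclusion}

We determined the worst-case expected regret of calibrated EATS for every ensemble size and delay bound, up to logarithms of $d$ and $K$. Moving toward UCB reduces excess exploration but raises the price of delay. As a result, the best fixed size can be intermediate, and a growing ensemble does better still.

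Both effects depend on $\ln N$, so the exponents change only for very large ensembles. In particular, an ensemble of polynomial size keeps the delay tolerance of ATS. Our analysis assumes that feedback arrives in order. Out-of-order feedback and high-probability bounds remain open.

\appendix

\section{Useful Lemmas}\label{app:useful}

Let $\xi\sim\cN(0,I_m)$, and let $\Psi$ be the standard normal distribution function. We use the following known facts. For the first two, see \citet{blm}.
\begin{itemize}
\item \emph{Logarithmic Sobolev inequality.} If $g$ is Lipschitz and $\E g(\xi)^2=1$, then $\E[g^2\ln g^2]\le2\E\|\nabla g\|_2^2$.
\item \emph{Isoperimetry.} If $g$ is $1$-Lipschitz and $\P(g(\xi)\le\mu)=\Psi(b)$, then $\P(g\le\mu+x)\ge\Psi(b+x)$ and $\P(g\le\mu-x)\le\Psi(b-x)$ for $x\ge0$.
\item \emph{Log-concavity} \citep{prekopa}. If $g$ is convex, then $x\mapsto\ln\P(g(\xi)\le x)$ is concave.
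\item \emph{Chi-square tails} \citep{laurent}. For $x>0$, $\P(|\|\xi\|_2^2-m|>2\sqrt{mx}+2x)\le2e^{-x}$.
\item \emph{Shifts.} The density of $\cN(b,I)$ with respect to $\cN(0,I)$ has second moment $\exp(\|b\|_2^2)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:shift}
\E g(\xi+b)\le\exp(\|b\|_2^2/2)\,\Ltwo{g(\xi)}.
\end{equation}
\end{itemize}
The next three lemmas are standard, and we include their short proofs.

\begin{lemma}[Small support]\label{lem:support}
If $g$ is Lipschitz and $\P(g(\xi)\ne0)\le p<1$, then $\E g^2\le2\E\|\nabla g\|_2^2/\ln(1/p)$.
\end{lemma}

\begin{proof}
Normalize so that $\E g^2=1$. Jensen's inequality under the density $g^2$ gives $\E[g^2\ln g^{-2}]\le\ln p$. Now apply the logarithmic Sobolev inequality.
\end{proof}

\begin{lemma}[Convex comparison]\label{lem:convex}
There is a universal constant $C_0$ such that $\E g(\varepsilon)\le\E g(C_0Z)$ whenever $\varepsilon$ is centered and $1$-sub-Gaussian, $g:\R\to[0,\infty)$ is convex, and $Z\sim\cN(0,1)$.
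\end{lemma}

\begin{proof}
Let $\varepsilon'$ be an independent copy of $\varepsilon$. Since $\P(|\varepsilon-\varepsilon'|>x)\le2e^{-x^2/4}$, the variable $|\varepsilon-\varepsilon'|$ is stochastically dominated by $C(1+|Z|)$. The function $g(x)+g(-x)$ is nondecreasing on $[0,\infty)$. Therefore,
\[
\E g(\varepsilon)\le\E g(\varepsilon-\varepsilon')\le\E g(C\sgn Z+CZ)\le\tfrac12\E g(2C\sgn Z)+\tfrac12\E g(2CZ).
\]
Both expectations on the right are at most $\E g(2C\sqrt{\pi/2}\,Z)$. For the first, use Jensen's inequality given $\sgn Z$. For the second, use the same monotonicity.
\end{proof}

\begin{lemma}[Largest Gaussian norm]\label{lem:chi}
Let $X$ be the largest norm among $N$ independent $\cN(0,I_m)$ vectors, and let $\mu$ be its median. For $\epsilon>0$ and $\ell=\ln(64N)$,
\[
\P(|X/\mu-1|>\epsilon)\le2\exp\big(-c\epsilon(\sqrt{m\ell}+\ell)\big).
\]
\end{lemma}

\begin{proof}
Let $b=\Psi^{-1}(2^{-1/N})\ge0$, so that $\P(\|\xi\|_2\le\mu)=\Psi(b)$ and $N(1-\Psi(b))\in[1/2,1]$. The hazard rate $a=\Psi'(b)/(1-\Psi(b))$ satisfies $a\ge\max\{b,\sqrt{2/\pi}\}\ge c\sqrt\ell$. By isoperimetry and the log-concavity of $\Psi$ and $1-\Psi$,
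\begin{align*}
\P(X>\mu+x)&\le N(1-\Psi(b+x))\le e^{-ax},\\
\P(X\le\mu-x)&\le\Psi(b-x)^N\le e^{-N\Psi'(b)x}\le e^{-ax/2}.
\end{align*}
Finally, $\mu$ is at least $b$ and at least the median of $\|\xi\|_2$. Hence $\mu\ge c(\sqrt m+\sqrt\ell)$. Take $x=\epsilon\mu$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Write $X(\xi)=J(\theta+\Sigma^{1/2}\xi)$. This function is convex, $\nu$-Lipschitz, and unbounded above. The expression in \eqref{eq:potential} is differentiable in $q$ and tends to $+\infty$ as $|q|\to\infty$. Let $q$ be a minimizer, and put $h=(X-q)_+$. The first-order condition gives
\begin{equation}\label{eq:omega}
\omega:=\sqrt n\,\Ltwo h=n\,\E h>0,\qquad \Phi_n(\theta,\Sigma)=q+\omega.
\end{equation}
By Cauchy--Schwarz and Markov's inequality,
\begin{equation}\label{eq:tails}
\P(h>0)\ge1/n,\qquad \P(h>x\omega)\le1/(nx)\quad\text{for }x>0.
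\end{equation}
Moreover, any random variable $B\ge0$ with $\E B\le\E h$ satisfies $\E\min\{B,\omega/4\}^2\le\omega^2/(4n)$. Hence
\begin{equation}\label{eq:truncate}
\sqrt n\,\Ltwo B\le\omega/2+\sqrt n\,\Ltwo{(B-\omega/4)_+}.
\end{equation}

(a) For each fixed $q$, the function $(J-q)_+^2$ is convex. Adding independent centered Gaussian noise cannot decrease its mean.

(b) Apply \eqref{eq:shift} to $h$, with $b$ of norm $\sqrt{\ln n}$ in the direction $\Sigma^{1/2}\phi$. This gives $\phi^\top\theta+\sqrt{\ln n}\,\|\phi\|_\Sigma\le\E X(\xi+b)\le q+\omega$.

(c) The function $(h-\omega/4)_+$ is $\nu$-Lipschitz and is nonzero with probability at most $4/n$. Its gradient vanishes almost everywhere on its zero set. Lemma~\ref{lem:support} and \eqref{eq:truncate} with $B=h$ give $\omega/2\le\nu\sqrt{8/\ln(n/4)}$. Keeping $q$ fixed, we obtain
\[
\Phi_{n\exp(a)}-\Phi_n\le(e^{a/2}-1)\,\omega\le C(e^{a/2}-1)\,\nu/\sqrt{\ln n}.
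\]
Apply this on each piece of a partition of $[0,a]$, and let the mesh tend to zero.

(d) Use $J(u)\le\|u\|_2$ and $\P(\|\xi\|_2>\sqrt d+x)\le e^{-x^2/2}$. For $q=\sigma(\sqrt d+\sqrt{2\ln n})$, the second term of \eqref{eq:potential} is at most $\sqrt2\,\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Condition on the rounds before $k$ and drop the subscript $k$. Write $\theta,\Lambda,\Sigma$ for the quantities at time $s(k)$, and put $\delta=\delta_{s(k),k}$ and $n=64N$. We use $X,q,h,\omega$ from Appendix~\ref{app:basic}.

Let $\Gamma=\Lambda^{-1/2}\Lambda_k\Lambda^{-1/2}\succeq I$. Split $\xi=y+z$, where $y$ is the projection of $\xi$ onto the span of the $m$ eigenvectors of $\Gamma$ with eigenvalues above $2$. With $\phi$ the selected arm, define
\[
f(\xi)=\max\{X(\xi),X(-\xi)\},\qquad F=\max_{i\le N}f(\xi^i),\qquad W=\E F-\E[\phi^\top\theta].
\]
Thus $F$ is the optimal value in \eqref{eq:eats}, and $W$ is the expected bonus of the selected arm.

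The function $F$ is convex in $(\xi^1,\dots,\xi^N)$, so it is almost surely differentiable. Its gradient is $\pm\Sigma^{1/2}\phi$ in the winning block and zero in the others. Since $\Sigma_k=\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$, and $\Gamma^{-1}\succeq I/2$ on the $z$-subspace,
\begin{equation}\label{eq:gradient}
W=\sum_{i\le N}\E\langle\xi^i,\nabla_{\xi^i}F\rangle,\qquad
\sum_{i\le N}\E\|\nabla_{z^i}F\|_2^2\le2\rho^2.
\end{equation}

\paragraph{Step 1. The objective fluctuates by at most $C\omega$.}
By \eqref{eq:tails}, $\P(f>q)\ge1/n$ and $\P(f>q+8\omega)\le1/(4n)$. The concave function $x\mapsto\ln\P(f\le x)$ is therefore at most $-1/n$ at $q$ and at least $-1/(2n)$ at $q+8\omega$. It follows that $\ln\P(f\le q-x)\le-x/(16n\omega)$ for $x\ge0$. For any $j\ge N/2$ independent samples,
\begin{equation}\label{eq:lowertail}
\P\Big(\max_{i\le j}f(\xi^i)\le q-x\Big)\le\exp\Big(-\frac{x}{2048\,\omega}\Big).
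\end{equation}
Add one more independent sample $\xi^{N+1}$. For the upper tail, we have
\[
\E\Big(\max_{i\le N+1}f(\xi^i)-q\Big)_+^2\le2(N+1)\,\E h^2\le\omega^2.
\]
Let $G$ be the difference between the two largest of these $N+1$ values. Divide the samples into two groups of size at least $N/2$. The second largest value is at least the smaller of the two group maxima. The last two displays thus imply
\begin{equation}\label{eq:fluct}
\Ltwo{F-q}\le C\omega,\qquad \Ltwo G\le C\omega.
\end{equation}

\paragraph{Step 2. Bounding the bonus by the fluctuation.}
We show that
\begin{equation}\label{eq:W}
W\le C\kappa\omega+C\sqrt{d+\ell}\,\rho.
\end{equation}
Since $\E\max_i\|\xi^i\|_2^2\le C(d+\ell)$ and only one block of the gradient is nonzero, the $z$-coordinates contribute at most $C\sqrt{d+\ell}\,\rho$ to $W$ in \eqref{eq:gradient}. This settles the case $m=0$.

For $m\ge1$, put $T=\|y^1\|_2^2-m$ and $F'=\max_{2\le i\le N+1}f(\xi^i)$. By symmetry and Gaussian integration by parts, the $y$-coordinates contribute $N\E[TF]$. This equals $N\E[T(F-F')]$, because $T$ is centered and independent of $F'$.

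The difference $F-F'$ vanishes unless sample $1$ or sample $N+1$ is the unique maximizer, and in that case $|F-F'|=G$. By exchangeability and \eqref{eq:fluct},
\[
\E|F-F'|\le C\omega/N,\qquad \Ltwo{F-F'}\le C\omega/\sqrt N.
\]
The chi-square tail bound gives $\|T\|_{L^4}\le C\sqrt m$ and $\P(|T|>4\kappa)\le2e^{-2\ell}\le N^{-2}$. Hence $\Ltwo{T\one\{|T|>4\kappa\}}\le C\sqrt{m/N}$. Splitting on this event proves \eqref{eq:W}:
\[
N\E[T(F-F')]\le4\kappa N\,\E|F-F'|+CN\sqrt{m/N}\,\Ltwo{F-F'}\le C\kappa\omega.
\]

\paragraph{Step 3. Bounding the fluctuation by the drop.}
We show that
\begin{equation}\label{eq:drop}
\omega\le C\delta\,\one\{m\ge1\}+C\rho/\sqrt\ell.
\end{equation}
Let $g=(f-q-\omega/4)_+$. By \eqref{eq:tails}, $\P(g>0)\le1/(8N)$. Given $g(\xi^i)>0$, with probability at least $7/8$ all other samples have $g=0$, and then sample $i$ wins. Thus \eqref{eq:gradient} implies
\[
\tfrac78N\,\E\|\nabla_zg\|_2^2\le2\rho^2.
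\]
Because of the absolute value, $g$ is even as well as convex. Hence $\E_zg(z)^2\le\E_zg(y+z)^2$ for every fixed $y$. By Markov's inequality, with probability at least $1/2$ over $y$ we have $\P_z(g(y+z)>0)\le1/(4N)$. Apply Lemma~\ref{lem:support} in $z$ for these $y$ and integrate:
\[
\tfrac12\E g(z)^2\le\frac{2\,\E\|\nabla_zg\|_2^2}{\ln(4N)}\le\frac{C\rho^2}{n\ell}.
\]
Jensen's inequality gives $\E h(z)\le\E h(y+z)$, and $(h(z)-\omega/4)_+\le g(z)$. By \eqref{eq:truncate},
\begin{equation}\label{eq:hz}
\sqrt n\,\Ltwo{h(z)}\le\omega/2+C\rho/\sqrt\ell.
\end{equation}

If $m=0$, the left side of \eqref{eq:hz} equals $\omega$, and \eqref{eq:drop} follows. Otherwise, put $a=\sqrt{3/4}$. The matrix $(I+\Gamma^{-1})/2$ is dominated by the covariance of $ay+z$. Lemma~\ref{lem:basic}(a) and the convexity of $h$ give
\[
\Phi\big(\theta,\tfrac12(\Sigma+\Sigma_k)\big)\le q+\sqrt n\,\Ltwo{h(ay+z)}\le q+a\omega+(1-a)\sqrt n\,\Ltwo{h(z)}.
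\]
With \eqref{eq:omega} and \eqref{eq:hz}, this yields $\delta\ge(1-a)(\omega/2-C\rho/\sqrt\ell)$, which proves \eqref{eq:drop}.

\paragraph{Step 4. Adding the estimation error.}
Let $\phi'$ be an independent copy of the selected arm. The expected maximum of $N$ independent absolute standard normals is at least $c\sqrt\ell$. Evaluating the objective \eqref{eq:eats} at $\phi'$ therefore gives
\[
\E F\ge\E[\phi'^\top\theta]+c\sqrt\ell\,\E\|\phi'\|_\Sigma,
\qquad\text{that is,}\qquad W\ge c\gamma\,\E\|\phi\|_{\Lambda^{-1}}.
\]
On $\cE_{s(k)}$, it follows that $\E[\phi^\top(\theta-\theta^\star)]\le CW$. By \eqref{eq:omega} and \eqref{eq:fluct},
\[
U=(q+\omega-\E F)+W+\E[\phi^\top(\theta-\theta^\star)]\le C(\omega+W).
\]
Insert \eqref{eq:W} and \eqref{eq:drop}, and use $(1+\kappa)/\sqrt\ell\le C\sqrt{d+\ell}$. \qed

\subsection{Proof of Lemma~\ref{lem:arrival}}\label{app:arrival}

Call a pair $s<t\le K$ \emph{admissible} if $s(j)\le s$ for all $j<t$. Every pair $(t-1,t)$ is admissible, and so is $(s(k),k)$ when $s(k)<k$. Fix an admissible pair. Let $\cG$ be generated by all perturbations and by $\varepsilon_1,\dots,\varepsilon_{s-1}$. Then $\phi_1,\dots,\phi_{t-1}$ are $\cG$-measurable, while $\varepsilon_s,\dots,\varepsilon_{t-1}$ are independent of $\cG$. Write $\Lambda=\Lambda_s$, $V=\Lambda_t$, and $Q=\Sigma_s-\Sigma_t$.

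\paragraph{Step 1. Movement of the estimator.}
The definition of the ridge estimator gives $\hat\theta_t=\hat\theta_s+v+\zeta$, with drift and noise
\[
v=-\sigma^{-2}Q\Lambda e_s,\qquad \zeta=V^{-1}\sum_{s\le j<t}\phi_j\varepsilon_j.
\]
Put $\alpha=e_s^\top(\Lambda-\Lambda V^{-1}\Lambda)e_s\ge0$. Then $v=Q^{1/2}b$, where $b=-\sigma^{-2}Q^{1/2}\Lambda e_s$ satisfies $\|b\|_2^2=\alpha/\sigma^2$. We have $e_t=V^{-1}\Lambda e_s+\zeta$ and $\E[\|\zeta\|_V^2\mid\cG]\le\tr(I-V^{-1}\Lambda)\le\ln\det V-\ln\det\Lambda$. Setting $B_t=\|e_t\|^2_{\Lambda_t}-\ln\det\Lambda_t$, we obtain
\begin{equation}\label{eq:budget}
\alpha\le B_s-\E[B_t\mid\cG].
\end{equation}
Applied to consecutive times, this gives $\E B_t\le B_1\le1$. In particular, $\E\|e_t\|_2^2\le1+K$.

\paragraph{Step 2. Absorbing the noise and the drift.}
Work conditionally on $\cG$. Fix $q\in\R$, put $H=(J-q)_+$, and let $u\sim\cN(0,\Sigma_t)$ be independent of everything else. By Jensen's inequality,
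\[
\E\,\Phi(\hat\theta_t,\Sigma_t)\le q+\sqrt{64N}\,\Ltwo{H(\hat\theta_s+v+\zeta+u)}.
\]
Since $H^2$ is convex, Lemma~\ref{lem:convex} lets us replace the noises, one at a time, by $\cN(0,C_0^2)$ variables without decreasing the right side. The resulting Gaussian vector has covariance
\[
C_0^2V^{-1}(V-\Lambda)V^{-1}\preceq C_0^2(\Lambda^{-1}-V^{-1})\preceq Q/4.
\]
The first inequality follows by simultaneous diagonalization, and the second from $\sigma\ge2C_0$. We may therefore replace $\zeta$ by an independent $\cN(0,Q/4)$ vector.

For the drift, Jensen's inequality and \eqref{eq:shift} give, for every $x\in\R^d$,
\[
H(x+v)\le\E H\big(x+\tfrac12Q^{1/2}(\xi+2b)\big)\le\exp(2\alpha/\sigma^2)\,\Ltwo{H(x+\tfrac12Q^{1/2}\xi)}.
\]
The total covariance is now $\Sigma_t+Q/2=(\Sigma_s+\Sigma_t)/2$. Minimizing over $q$ yields
\[
\E[\Phi(\hat\theta_t,\Sigma_t)\mid\cG]\le\Phi_{64N\exp(4\alpha/\sigma^2)}\big(\hat\theta_s,\tfrac12(\Sigma_s+\Sigma_t)\big).
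\]
Apply Lemma~\ref{lem:basic}(c). On $\cE_s$, \eqref{eq:Y} gives $\nu\le2Y_s/\sqrt\ell$. Since $\sigma^2\ell=\gamma^2$, there is a universal constant $C_1$ such that
\begin{equation}\label{eq:recursion}
\E[Y_t\mid\cG]\le Y_s-\delta_{s,t}+C_1\alpha Y_s/\gamma^2\qquad\text{on }\cE_s.
\end{equation}

\paragraph{Step 3. Taking logarithms.}
Let $L_t=\one_{\cE_t}\ln Y_t\ge0$. Lemma~\ref{lem:basic}(b) gives $Y_t\ge1-\|e_t\|_2$ on every outcome. Using $\cE_t\subseteq\cE_s$ and $\ln x\le x-1$,
\[
L_t-L_s\le\one_{\cE_t}(Y_t/Y_s-1)\le\one_{\cE_s}(Y_t/Y_s-1)+\one_{\cE_t^c}(1+\|e_t\|_2).
\]
By Cauchy--Schwarz, the last term has expectation at most $C\sqrt{K\cdot K^{-3}}\le C_2/K$ for a universal constant $C_2$. Define
\[
p_t=\E L_t+C_1\gamma^{-2}\,\E B_t-C_2t/K.
\]
Taking expectations and using \eqref{eq:recursion} and \eqref{eq:budget}, we get $\E[\one_{\cE_s}\delta_{s,t}/Y_s]\le p_s-p_t$ for every admissible pair.

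The pairs $(t-1,t)$ show that $p_t$ is nonincreasing. The pairs $(s(k),k)$ give $\E w_k\le p_{s(k)}-p_k$, and this is trivial when $s(k)=k$. Finally, Lemma~\ref{lem:basic}(d) gives $Y_1\le CD$, and $B_1-B_K\le1+D\le C\gamma^2$. Hence $p_1-p_K\le C\ln(2D)$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

We may assume $\ln(MN)\le D$, since otherwise Theorem~\ref{thm:upper} already gives the claim. We use the notation of Appendix~\ref{app:round} and prove an alternative to \eqref{eq:W}.

Let $\xi$ now denote the stacked vector $(\xi^1,\dots,\xi^N)$. The function $F$ is $\sigma$-Lipschitz, and
\[
\langle\xi,\nabla F\rangle\le R\,\|\nabla F\|_2,\qquad\text{where }
R=\max_{i\le N}\ \max_{\phi\in\cA\setminus\{0\}}\frac{|\phi^\top\Sigma^{1/2}\xi^i|}{\|\phi\|_\Sigma}.
\]
Put $\eta=1/(KD)$. Since $R$ is a maximum of at most $MN$ absolute standard normals, the choice $a=C\sqrt{\ln(MN/\eta)}$ ensures $\Ltwo R\le a$ and $\|R\one\{R>a\}\|_{L^4}\le\eta$.

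Let $g=(F-q+4096\,\omega\ln(1/\eta))_+$. By \eqref{eq:lowertail} and \eqref{eq:fluct}, $\P(g=0)\le\eta^2$ and $\Ltwo g\le C\omega\ln(1/\eta)$. Gaussian concentration gives $\|g\|_{L^4}\le\Ltwo g+C\sigma$.

For a smooth, convex, nonnegative Lipschitz function, integration by parts gives
\[
\E[g\langle\xi,\nabla g\rangle]=\E\big[\|\nabla g\|_2^2+g\tr\nabla^2g\big]\ge\E\|\nabla g\|_2^2.
\]
The inequality extends to our $g$ by mollification. By Cauchy--Schwarz, it implies
\[
\big(\E\|\nabla g\|_2^2\big)^{1/2}\le\Ltwo{gR}\le a\Ltwo g+\eta\|g\|_{L^4}\le Ca\omega\ln(1/\eta)+C\sigma\eta.
\]
Since $\nabla F=\nabla g$ on $\{g>0\}$,
\[
W\le a\Big(\big(\E\|\nabla g\|_2^2\big)^{1/2}+\sigma\eta\Big)\le Ca^2\ln(1/\eta)\,\omega+Ca\sigma\eta.
\]
The last term is at most $C/K$, because $a$ and $\sigma$ are both at most $C\sqrt D$.

Thus \eqref{eq:W}, and hence \eqref{eq:step1}, hold with $\kappa_k$ replaced by $\min\{\kappa_k,a^2\ln(1/\eta)\}$ and with an additional term $C/K$. By \eqref{eq:stale} and \eqref{eq:step2}, the delay term is at most $C\tau\min\{D,\ a^2\ln(1/\eta)\ln(2D)\}$. If $\sigma<2C_0$, then $\ell\ge cD$, and the bound $C\tau D$ suffices as before. \qed

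\end{document}
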